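# Mixtures of Linear Classifiers with Fewer Samples than Dimensions: One Gaussian per Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of linear classifiers with Gaussian features in $\mathbb R^d$ cannot be located from $n\ll d$ samples. We ask what such a sample reveals about the *shape* of the mixture: its weights, its response functions, and the angles between its classifiers. For $n\le d^{1-\epsilon}$ we give a complete answer. The sample is asymptotically equivalent, in Le Cam's sense, to finitely many independent Gaussian observations indexed by trees, with explicit means and variances. This reduces every testing or estimation problem about the shape to a Gaussian one, with sharp constants. In particular, the weights of a generic mixture can be estimated long before any of its classifiers.

## 1 Introduction

Mixture models are often fitted in order to describe a population: how large its subgroups are, and how much they disagree. Sun, Ioannidis and Montanari (2014) studied the mixture of linear classifiers
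$$\Pr(Y=+1\mid X)=\sum_{\ell=1}^k p_\ell\, f(\langle u_\ell,X\rangle)$$
with Gaussian features $X\in\mathbb R^d$. Their SpectralMirror algorithm estimates a *mirroring direction*, equal to $r=\mathbb E[YX]$ for standardized features. It flips the labels on one side of this direction and reads the span of the profiles $u_\ell$ off a weighted covariance matrix. The sample size is of order $d$, and no method can find the span with fewer samples.

The weights $p_\ell$ and the angles between profiles, however, are a fixed number of parameters. What does a sample of size $n\ll d$ say about them? The question has three parts.

*Feasibility.* In this regime the estimated mirroring direction is almost orthogonal to $r$. It is not clear that anything beyond $\|r\|$ can be learned.

*Sufficiency.* The likelihood of a shape is an integral over all its orientations. One would like a short, computable summary of the data that loses nothing.

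*Efficiency.* Lower bounds must compare two models that both contain a strong hidden signal. The usual second-moment comparison with pure noise does not apply.

We settle all three when $n\le d^{1-\epsilon}$. To each tree $\tau$ we attach a number $t_\tau$ that depends only on the shape. For a single edge it is $\|r\|^2$. We prove that observing the sample is equivalent to observing
$$t_\tau+\sqrt{|\mathrm{Aut}\,\tau|\;\frac{d^{|\tau|-1}}{n^{|\tau|}}}\;\zeta_\tau ,\qquad \zeta_\tau\ \text{i.i.d.}\ \mathcal N(0,1), \tag{1}$$
where $|\tau|$ is the number of vertices and $\tau$ ranges over trees whose degrees are all odd.

New features of the mixture therefore become visible at $n\asymp d^{1/2},d^{3/4},d^{5/6},\dots$. For two noiseless classifiers, the optimal error in the mixing weight is an explicit constant times $d^{3/2}/n^2$. For $k$ generic classifiers, the weights and angles become estimable at $n=d^{1-\Theta(1/\log k)}$.

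### 1.1 Technical contribution and related work

Work on this model has mostly concerned recovery of the profiles or of the regression function, which needs $n\gtrsim d$ (Chen, De and Vijayaraghavan, 2022; Diakonikolas, Kane and Sun, 2023).

The closest precedent for $n\ll d$ is Kong and Valiant (2018). Building on Dicker (2014), they estimate the signal strength of a linear or logistic model from $O(\sqrt d)$ samples, using our single-edge statistic. For unknown covariance they use chains of inner products, whose errors scale as in (1). Their results give the order of the sample size for one functional. Ours identifies the whole experiment.

Tests between two planted models have been studied within the class of low-degree polynomials (Rush et al., 2023; Carpentier et al., 2025; Skeja et al., 2026). Our lower bounds hold for all procedures. Graph-indexed invariant polynomials are developed by Kunisky, Moore and Wein (2024), and trees are known to govern message passing (Bayati, Lelarge and Montanari, 2015; Montanari and Wein, 2022). Gaussian limits of likelihood ratios against a contiguous null model are known in terms of *cycles* (Janson, 1995; Banerjee and Ma, 2018).

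Our main step shows that the log-likelihood of any shape is within $o(1)$ of a polynomial of bounded degree, *even when the data come from another shape*. It combines integration by parts with the cavity method (Talagrand, 2011). We never compute this polynomial: a central limit theorem and a compactness argument identify the likelihood ratio. The final passage from local to global equivalence follows a standard idea of Le Cam (1986).

## 2 Problem Formulation

### 2.1 Model

We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\{\pm1\}$. The features are centered Gaussian with known covariance, so we take $X_i\sim\mathcal N(0,I_d)$. The labels satisfy
$$\Pr(Y_i=+1\mid X_i)=\sum_{\ell=1}^k p_\ell\, f_\ell(\langle u_\ell,X_i\rangle).$$
Each $f_\ell:\mathbb R\to[0,1]$ is non-decreasing, with $1-f_\ell(t)=f_\ell(-t)$. The responses may be unknown or discontinuous, weights may vanish, and profiles may be linearly dependent. A classifier is *noiseless* if $2f_\ell-1=\mathrm{sgn}$.

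Let $\Theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{d\times k}$ be an orthonormal frame whose span contains the profiles. Then
$$\mathbb E[Y\mid X]=F(\Theta^TX)$$
for an odd function $F:\mathbb R^k\to[-1,1]$. We call $F$ the *shape* and $\Theta$ the *orientation*. Let $\mathcal F$ be the set of all shapes arising in this way.

Throughout, $k$ and $\epsilon\in(0,1/2]$ are fixed, and $n,d\to\infty$ with $n\le d^{1-\epsilon}$. Except in Theorem 2 and Section 5, constants do not depend on the shape.

### 2.2 Shape Inference and Equivalence

Let $P_F$ be the law of the sample when $\Theta$ is uniformly (Haar) distributed. Relative to Gaussian features with independent uniform labels, its density is
$$\mathcal L_F=\int\prod_{i=1}^n\big(1+Y_iF(\Theta^TX_i)\big)\,d\Theta .$$
The integrand is at most $2^n$. Hence any unit vector $\hat u$ computed from the data satisfies $\Pr(\|\Theta^T\hat u\|>t)\le 2^{n+1}k\,e^{-dt^2/2k}$, and the orientation cannot be learned.

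Applying one random rotation to all features turns a sample with any fixed orientation into a sample from $P_F$. So, for a loss that concerns only the shape, the minimax risk over shapes and orientations equals the minimax risk in the experiment $(P_F)_{F\in\mathcal F}$.

Two experiments indexed by $\mathcal F$ are *asymptotically equivalent* if each can be converted into the other by a randomized map that does not depend on $F$, with total variation error tending to zero uniformly in $F$. They then have the same attainable risks, up to $o(1)$, for all bounded losses.

### 2.3 Technical Preliminary

Tensors carry the Frobenius norm. The Hermite tensors are defined by
$$e^{\langle z,x\rangle-\|z\|^2/2}=\sum_j \mathrm{He}_j(x)[z,\dots,z]/j!\,.$$
Let $(h_\gamma)_{\gamma\in\mathbb N^k}$ be the orthonormal Hermite basis on $\mathbb R^k$, and let $S_\varrho h_\gamma=\varrho^{|\gamma|}h_\gamma$ be the Ornstein–Uhlenbeck operator. We use three standard facts (Janson, 1997).

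- **(H1)** For an orthonormal frame, $\sqrt{\gamma!}\,h_\gamma(\Theta^Tx)$ is the contraction of $\mathrm{He}_{|\gamma|}(x)$ with $\bigotimes_\alpha\theta_\alpha^{\otimes\gamma_\alpha}$.
- **(H2)** Contracting some or all slots of a fixed tensor $M$ with Hermite tensors of independent standard Gaussian vectors gives a tensor of $L^q$ norm at most $C\|M\|$. Here $C$ depends only on $q$ and the orders.
- **(H3)** For $q\ge2$, we have $\|S_{1/\sqrt q}\,A\|_{L^q}\le\|A\|_{L^2}$.

## 3 Shape Estimation

### 3.1 Tree Statistics

Put $T_j=\mathbb E[Y\,\mathrm{He}_j(X)]$. Then $T_1=r$, and $T_j=0$ for even $j$. Given a tree $\tau$, place $T_{\deg v}$ at each vertex $v$ and contract along the edges. The resulting number $t_\tau(F)$ does not depend on $\Theta$ or $d$.

Let $\mathcal T$ be the set of unlabeled trees with at most $1/\epsilon$ vertices, all of odd degree. The two smallest trees with odd degrees are the edge and the three-leaf star:
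$$t_{\rm edge}=\|r\|^2,\qquad t_{\rm star}=\mathbb E\big[Y\big(\langle r,X\rangle^3-3\|r\|^2\langle r,X\rangle\big)\big].$$
The star mirrors the label by a cubic in $\langle r,X\rangle$ instead of by its sign. A polynomial mirror can be estimated without bias even when $r$ cannot be found.

> **Algorithm 1 (TreeMirror).** For each $\tau\in\mathcal T$:
> 1. Assign distinct samples $i_v$ to the vertices $v$ of $\tau$.
> 2. Place $Y_{i_v}\mathrm{He}_{\deg v}(X_{i_v})$ at $v$ and contract along the edges.
> 3. Output the average $\hat t_\tau$ over all assignments.

Each contraction is a polynomial with $O(1)$ terms in the inner products $\langle X_i,X_j\rangle$. The running time is therefore $O(n^2d+n^{1/\epsilon})$. The algorithm uses neither $k$ nor the responses.

### 3.2 Main Result

Define
$$\sigma_\tau^2=|\mathrm{Aut}\,\tau|\,\frac{d^{|\tau|-1}}{n^{|\tau|}},\qquad \vartheta(F)=\Big(\frac{t_\tau(F)}{\sigma_\tau}\Big)_{\tau\in\mathcal T},\qquad \hat\vartheta=\Big(\frac{\hat t_\tau}{\sigma_\tau}\Big)_{\tau\in\mathcal T},$$
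and let $N_F=\mathcal N(\vartheta(F),I)$.

**Theorem 1.** *The experiments $(P_F)_{F\in\mathcal F}$ and $(N_F)_{F\in\mathcal F}$ are asymptotically equivalent. The map from the first to the second outputs $\hat\vartheta$ plus independent Gaussian noise of vanishing variance. In particular, uniformly over $F,G\in\mathcal F$,*
$$\mathrm{TV}(P_F,P_G)=2\Phi\big(\tfrac12\|\vartheta(F)-\vartheta(G)\|\big)-1+o(1), \tag{2}$$
*where $\Phi$ is the standard normal distribution function.*

Thus a polynomial-time summary retains all the information about the shape. No separation, conditioning or genericity is assumed.

For our second result, let $k\ge2$ classifiers have positive weights, linearly independent profiles, and a common known response $f$. We allow two cases:

- the classifiers are noiseless and the profiles are unit vectors;
- as in Sun et al. (2014), $f$ is analytic, strictly concave on $[0,\infty)$, and tends to $1$. The logistic function is an example.

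Let $\omega$ collect the weights and the Gram matrix of the profiles.

**Theorem 2.** *There is an integer $V=V(k,f)$, with $\log_4k\le V\le C\log k$ for an absolute constant $C$, such that almost every parameter has a neighborhood $\Omega_0$ on which*
$$\inf_{\hat\omega}\ \sup_{\omega\in\Omega_0,\ \Theta}\ \mathbb E\|\hat\omega-\omega\|^2\ \asymp\ \min\Big\{1,\frac{d^{V-1}}{n^V}\Big\}.$$

The proof is in Appendix C. Section 5 computes the sharp constant for two noiseless classifiers.

## 4 Proof of Theorem 1

We need statistics for more general graphs. A *graph* $\Gamma$ is a finite multigraph, loops allowed, in which some vertices are marked. Every isolated vertex must be marked. Define $\hat t_\Gamma$ as in Algorithm 1, omitting the factor $Y_{i_v}$ at unmarked vertices. The trees in $\mathcal T$ are fully marked.

Let $t_\Gamma(F)=\mathbb E\,\hat t_\Gamma$. This is bounded by a constant, since the $T_j$ are bounded tensors on a $k$-dimensional subspace. It vanishes if some vertex is unmarked or has even degree.

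**Lemma 1.** *For each connected graph $\Gamma$ with $v$ vertices and $e$ edges there is $c_\Gamma>0$, equal to $|\mathrm{Aut}\,\Gamma|$ for fully marked trees, with the following property. Put $\sigma_\Gamma^2=c_\Gamma d^e/n^v$. Along any sequence of shapes, the variables $(\hat t_\Gamma-t_\Gamma(F))/\sigma_\Gamma$, for finitely many non-isomorphic $\Gamma$, converge under $P_F$ to independent standard normals. Their variances converge to one.*

The proof is in Appendix A. Most of the work lies in showing that no other statistic carries information.

**Smoothing.** Put $\eta=d^{-4}$ and $\tilde F=(1-\eta)S_{1-\eta}F$. This function is smooth and odd, with $|\tilde F|\le1-\eta$ and $|\partial_\alpha\tilde F|\le d^2$.

Two standard normals with correlation $1-\eta$ fall on opposite sides of any given threshold with probability $O(\sqrt\eta)$. Integrating over the level sets of the monotone responses gives $\|F-\tilde F\|_{L^1}=O(\sqrt\eta)$. Hence
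$$\mathrm{TV}(P_F,P_{\tilde F})=O(n/d^2). \tag{3}$$

**The posterior.** Write $a_i=\Theta^TX_i$ and $L_i=1+Y_i\tilde F(a_i)$. Let $\nu[\cdot]$ be the average over frames with density proportional to $\prod_iL_i$. Let $\nu_i[\cdot]$ be the same average with the factor $L_i$ omitted. These are functions of the data, and we do not assume that the data come from $F$. A *monomial* is a tensor $M=\theta_{\alpha_1}\otimes\dots\otimes\theta_{\alpha_j}$ with $j\ge0$. It has norm one.

For a tensor-valued function $W$ of the data, let $\|W\|_{(q)}$ be the supremum of $(\mathbb E\|W\|^q)^{1/q}$ over all laws under which the pairs $(X_i,Y_i)$ are independent and $X_i\sim\mathcal N(0,I)$. It also bounds the $L^q$ norm under mixtures of such laws, in particular under every $P_{\tilde G}$. In the next two lemmas, bounds are uniform over all sample sizes up to $d^{1-\epsilon}$.

**Lemma 2.** *Let $A(a)$ be one of $\tilde F(a)$, $\partial_\alpha\tilde F(a)$ and $a_\beta\,\partial_\alpha\tilde F(a)$. Its Hermite coefficients satisfy $|\hat A(\gamma)|\le C(1+|\gamma|)$. Let $A_{\ge K}$ be its part of Hermite degree at least $K$. For every monomial $M$ and all $K\ge0$ and $q\ge 1$,*
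$$\big\|\nu_i[A_{\ge K}(a_i)\,M]\big\|_{(q)}\le C_{K,q}\,d^{-K\epsilon/8}.$$

The proof is in Appendix B.

Call $W$ *$b$-polynomial* if there is a polynomial $\Pi$ in the data, of degree bounded by a constant, such that $\|W-\Pi\|_{(q)}\le C_qd^{-b}$ for every $q$. The coefficients of $\Pi$ may depend on $n$, $d$ and $F$.

**Lemma 3.** *The log-likelihood $\log\mathcal L_{\tilde F}$ is $b$-polynomial for every $b\geq0$.*

*Proof.* Let $\mathrm H(b)$ be the statement that $\nu[M]$ is $b$-polynomial for every monomial $M$, with degree and constants allowed to depend on $M$. Taking $\Pi=0$ proves $\mathrm H(0)$. We assume $\mathrm H(b)$ and deduce $\mathrm H(b+\epsilon/2)$.

*Step 1: $\nu_i[A(a_i)M]$ is $b$-polynomial, for $A$ as in Lemma 2.* Take $K\ge8b/\epsilon$ and discard $A_{\ge K}$ using Lemma 2. By (H1), the remainder is a bounded linear combination of contractions of tensors $\mathrm{He}_j(X_i)$ with averages $\nu_i[M']$ of monomials.

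Replace each $\nu_i[M']$ by its approximating polynomial in the other $n-1$ samples. The error tensor is independent of $X_i$, so by (H2) this costs $O(d^{-b})$ in every norm $\|\cdot\|_{(q)}$. Lemma 2 with $K=0$ also shows that $\nu_i[A(a_i)M]$ is bounded in all these norms.

*Step 2: $1/\nu_i[L_i]$ and $\log\nu_i[L_i]$ are $b$-polynomial and bounded in all the norms.* By Hölder's inequality, a product of $b$-polynomial quantities that are bounded in all the norms has the same two properties.

Write $\nu_i[L_i]=1+s$, where $s=Y_i\,\nu_i[\tilde F(a_i)]$. Since $\tilde F$ has mean zero, Lemma 2 with $K=1$ gives $\|s\|_{(q)}\le C_qd^{-\epsilon/8}$. Since $|s|\le1-\eta$, the Taylor polynomials of $(1+s)^{-1}$ and $\log(1+s)$ of degree $K-1$ have error at most $C_K|s|^K/\eta$. For a large constant $K$ this is $O(d^{-b})$ in every norm. The Taylor polynomials themselves are $b$-polynomial by Step 1.

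*Step 3: integration by parts.* Under Haar measure, given the other columns, $\theta_\alpha$ is uniform on a sphere of dimension $d-k$. The tangent space of this sphere is the range of $P^\perp=I-\Theta\Theta^T$. Therefore
$$(d-k)\int\theta_\alpha\,\varphi\,d\Theta=\int P^\perp\nabla_{\theta_\alpha}\varphi\,d\Theta$$
for smooth $\varphi$. Take $\varphi=M\prod_iL_i$ and use $P^\perp X_i=X_i-\sum_\beta a_{i\beta}\theta_\beta$. We obtain
$$(d-k)\,\nu[\theta_\alpha\otimes M]=\nu[P^\perp\nabla_{\theta_\alpha}M]+\sum_iX_i\otimes B_i-\sum_iB_i', \tag{4}$$
where
$$B_i=\frac{Y_i\,\nu_i[\partial_\alpha\tilde F(a_i)\,M]}{\nu_i[L_i]},\qquad B_i'=\sum_\beta\frac{Y_i\,\nu_i[a_{i\beta}\,\partial_\alpha\tilde F(a_i)\,\theta_\beta\otimes M]}{\nu_i[L_i]} .$$
By Steps 1 and 2, $B_i$ and $B_i'$ are $b$-polynomial. We replace each term on the right of (4) by its polynomial approximation and bound the three errors.

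- The first term is a signed sum of $O(1)$ tensors of the form $\nu[M']$ or $I_d\otimes\nu[M']$, up to a permutation of slots. Its error is $O(\sqrt d\,d^{-b})$.
- Let $E_i$ be the error in $B_i$ and let $\mathbf X$ be the $n\times d$ feature matrix. Then $\|\sum_iX_i\otimes E_i\|\le\|\mathbf X\|_{\rm op}(\sum_i\|E_i\|^2)^{1/2}$. All $L^q$ norms of $\|\mathbf X\|_{\rm op}$ are $O(\sqrt d)$, so the error is $O(\sqrt{nd}\,d^{-b})$.
- The error in the last sum is $O(n\,d^{-b})$.

Dividing by $d-k$ and using $n\le d^{1-\epsilon}$ proves $\mathrm H(b+\epsilon/2)$.

So $\mathrm H(b)$, and with it Step 2, holds for all $b$. Finally, $\log\mathcal L_{\tilde F}$ telescopes into $n$ terms, the $i$-th being $\log\nu_i[L_i]$ computed from the first $i$ samples. Step 2 with $b+1$ in place of $b$ completes the proof. ∎

The likelihood and the norms $\|\cdot\|_{(q)}$ are invariant under orthogonal maps of $\mathbb R^d$ and permutations of the samples. By averaging, we may take the polynomial in Lemma 3 to be invariant as well. Define the *size* of a graph as its number of marks plus twice its number of edges.

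**Lemma 4.** *An invariant polynomial of degree at most $D$ in the data is a polynomial of degree at most $D$ in the statistics $\hat t_\Gamma$, for connected $\Gamma$ of size at most $D$.*

*Proof.* Let $m_\Gamma$ be the sum, over assignments of distinct samples to vertices, of
$$\prod_{v\text{ marked}}Y_{i_v}\prod_{\text{edges }uv}\langle X_{i_u},X_{i_v}\rangle .$$
Orthogonally invariant polynomials are polynomials in the inner products (Weyl, 1939), and $Y_i^2=1$. So the given polynomial is a linear combination of the $m_\Gamma$ of size at most $D$.

Multiply the statistics $\hat t$ of the components of $\Gamma$. The product is a nonzero multiple of $m_\Gamma$ plus a combination of other $m_{\Gamma'}$. These come from lower-order Hermite terms or from coinciding samples. Each such $\Gamma'$ has smaller size, or the same size and fewer vertices. Induction finishes the proof. ∎

**Lemma 5.** *Let $F,G\in\mathcal F$ vary with $d$ so that $\delta=\vartheta(F)-\vartheta(G)$ stays bounded. Put*
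$$\ell(w)=\frac{dN_F}{dN_G}(w)=\exp\big(\langle\delta,w-\vartheta(G)\rangle-\|\delta\|^2/2\big).$$
*Then $\mathcal L_F/\mathcal L_G-\ell(\hat\vartheta)\to0$ in $P_G$-probability.*

*Proof.* Let $R=\log(\mathcal L_{\tilde F}/\mathcal L_{\tilde G})$ and $\xi_\Gamma=(\hat t_\Gamma-t_\Gamma(G))/\sigma_\Gamma$. By Lemmas 3 and 4,
$$R=Q_d(\xi)+o_P(1)\quad\text{under both }P_{\tilde F}\text{ and }P_{\tilde G}.$$
Here $Q_d$ is a deterministic polynomial of bounded degree, and $\xi$ is indexed by a fixed finite set of connected graphs containing $\mathcal T$.

Extend $\delta$ to this set by $\delta_\Gamma=(t_\Gamma(F)-t_\Gamma(G))/\sigma_\Gamma$. Then $\delta_\Gamma\to0$ for $\Gamma\notin\mathcal T$, for the following reasons.

- If $\Gamma$ is not a tree, then $e\ge v$, so $\sigma_\Gamma\to\infty$.
- If $\Gamma$ is a tree with $v>1/\epsilon$, then $\sigma_\Gamma^2\ge c\,d^{v\epsilon-1}\to\infty$.
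- In all other cases $t_\Gamma\equiv0$.

It suffices to argue along subsequences, so assume $\delta\to\delta^*$. By Lemma 1 and (3), $\xi$ converges in law to a standard Gaussian vector $\zeta$ under $P_{\tilde G}$, and to $\zeta+\delta^*$ under $P_{\tilde F}$.

Suppose the coefficient norms $\|Q_d\|$ were unbounded. Along a subsequence, $\|Q_d\|\to\infty$ and $Q_d/\|Q_d\|\to Q\ne0$. Markov's inequality gives
$$P_{\tilde G}(R>s)\le e^{-s},\qquad P_{\tilde F}(R<-s)\le e^{-s}.$$
Hence $Q(\zeta)\le0$ and $Q(\zeta+\delta^*)\ge0$ almost surely. Both Gaussian laws have full support, so $Q=0$, a contradiction.

Now let $Q$ be any limit point of $Q_d$. For continuous, compactly supported $\varphi$,
$$\mathbb E_{\tilde F}\,\varphi(\xi,R)=\mathbb E_{\tilde G}\,\varphi(\xi,R)\,e^R .$$
Passing to the limit shows that $e^Q$ is the density of $\mathcal N(\delta^*,I)$ with respect to $\mathcal N(0,I)$. So $Q(z)=\langle\delta^*,z\rangle-\|\delta^*\|^2/2$, and $e^R-\ell(\hat\vartheta)\to0$ in $P_{\tilde G}$-probability.

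By (3), both $\mathcal L_{\tilde G}/\mathcal L_G-1$ and $(\mathcal L_{\tilde F}-\mathcal L_F)/\mathcal L_G$ tend to zero in $L^1(P_G)$. This removes the smoothing. ∎

**From the sample to the Gaussians.** Put $W=\hat\vartheta+\varsigma\zeta$, with $\zeta$ an independent standard Gaussian vector. Fix $\varsigma>0$. Along any sequence of shapes, Lemma 1 shows that the density of $W-\vartheta(F)$ converges pointwise to that of $\mathcal N(0,(1+\varsigma^2)I)$. By Scheffé's lemma the convergence holds in total variation. Letting $\varsigma\to0$ slowly enough gives
$$\sup_F\mathrm{TV}\big(\mathrm{law}_F(W),N_F\big)\to0. \tag{5}$$

**From the Gaussians to the sample.** Let $K_G$ be the conditional law of the sample given $W$, under $P_G$. We first show that
$$\mathrm{TV}(P_F,\,K_GN_F)\to0\quad\text{whenever }\vartheta(F)-\vartheta(G)\text{ stays bounded}. \tag{6}$$
For a constant $H$, consider the measure $\mu(B)=\mathbb E_G[\mathbf 1_B\min(\ell(W),H)]$ on samples. It has three properties.

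- By Lemma 5 and $\varsigma\to0$, it is within $o(1)$ of $\min(\mathcal L_F/\mathcal L_G,H)\,P_G$, which is at most $P_F$.
- By (5), it is within $o(1)$ of $K_G\big(\min(\ell,H)\,N_G\big)$, which is at most $K_GN_F$.
- Its mass is at least $1-e^{\|\delta\|^2}/H-o(1)$.

Letting $H\to\infty$ proves (6).

It remains to choose $G$ without knowing $F$. Fix an integer $m$. Consider the $m$ grids of cubes of side $m$ in $\mathbb R^{\mathcal T}$ with offsets $j(1,\dots,1)$, for $0\le j<m$. For each cube that meets $\vartheta(\mathcal F)$, fix a shape $G$ with $\vartheta(G)$ in that cube.

Given $w\sim N_F$, pick a grid at random, take the shape $G$ of the cube containing $w$, and output a draw from $K_G(w,\cdot)$. If the cube has no shape, output anything. The points $w$ and $\vartheta(F)$ lie in different cubes with probability at most $2|\mathcal T|/m$. Otherwise $G$ is the shape of the cube containing $\vartheta(F)$, which does not depend on $w$. By (6), the total variation error is at most $2|\mathcal T|/m+o(1)$, uniformly in $F$. Letting $m\to\infty$ slowly proves the equivalence.

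Formula (2) follows because randomized maps do not increase total variation. ∎

## 5 Example: Two Classifiers

Consider two noiseless classifiers, the setting of the experiments of Sun et al. (2014). Let the weights be $p\in(0,1/2)$ and $1-p$, and let the unit profiles have inner product $\rho\in(-1/2,1)$. Put $x=1-\rho$ and $a=p(1-p)x$.

Here $T_1=\sqrt{2/\pi}\sum_\ell p_\ell u_\ell$ and $T_3=-\sqrt{2/\pi}\sum_\ell p_\ell u_\ell^{\otimes3}$. This gives
$$t_{\rm edge}=\frac2\pi(1-2a),\qquad t_{\rm star}=-\frac4{\pi^2}B,\qquad B=1-6a+3ax-ax^2+2a^2x .$$
The two noise variances are $2d/n^2$ and $6d^3/n^4$.

**Below $d^{3/4}$.** If $n=o(d^{3/4})$, then by (2) any two mixtures with the same $a$ are indistinguishable. A small minority that disagrees strongly looks like a large one that disagrees mildly.

**At $d^{3/4}$.** Compare the mixture with the single probit classifier $\mathrm{sgn}(\langle u,X\rangle+\sqrt{2a}\,\zeta)$, where $\|u\|^2=1-2a$. It has the same $t_{\rm edge}$, and $(1-2a)^3$ in place of $B$. If $n\sim c\,d^{3/4}$, the two error probabilities of the best test have limiting sum
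$$2\Phi\Big(-\frac{2c^2}{\sqrt6\,\pi^2}\,\big|B-(1-2a)^3\big|\Big).$$

**Above $d^{3/4}$.** With $a$ held fixed,
$$\partial_xB=a(3-2x+2a)>0,\qquad \partial_pB=-(1-2p)(1-\rho)^2(1+2\rho+2a).$$
So the two invariants determine $(p,\rho)$. Let $\hat p$ be the plug-in estimate, and suppose $d^{3/4}\ll n\le d^{1-\epsilon}$. The error of the edge statistic is negligible against that of the star. Lemma 1 and the delta method give
$$\frac{n^2}{d^{3/2}}(\hat p-p)\Rightarrow\mathcal N(0,s^2),\qquad s=\frac{\sqrt6\,\pi^2}{4(1-2p)(1-\rho)^2(1+2\rho+2a)} .$$

This constant is optimal. Move $p$ by $h\,d^{3/2}/n^2$ while keeping $a$ fixed. The edge coordinate of $\vartheta$ does not move, the star coordinate moves by $h/s+o(1)$, and all other coordinates move by $o(1)$. By Theorem 1, these local experiments converge to a single observation $\mathcal N(h,s^2)$. The local asymptotic minimax theorem (Le Cam, 1986) then bounds the rescaled squared-error risk of any estimator below by $s^2$.

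## 6 Conclusions

A sample too small to locate any classifier of a mixture still measures its shape. It does so through one Gaussian observation per tree, and in no other way. The tree statistics, which are polynomial versions of the mirroring operation, attain this limit in polynomial time.

Two restrictions remain. We assumed a known covariance, which cannot be estimated from the labeled sample in this regime; our lower bounds persist without that knowledge, but the statistics would have to change. We also kept $n$ polynomially below $d$. As $n$ approaches $d$, the number of relevant trees grows, and at $n\asymp d$ the noise in graphs with one cycle no longer diverges. Our proof does not cover that transition.

## References

- Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint.
- Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*
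- Butcher, J. C. (1963). Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.*
- Carpentier, A., Giancola, S. M., Giraud, C. and Verzelen, N. (2025). Low-degree lower bounds via almost orthonormal bases. Preprint.
- Chen, A., De, A. and Vijayaraghavan, A. (2022). Algorithms for learning a mixture of linear classifiers. *ALT.*
- Diakonikolas, I., Kane, D. M. and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika.*
- Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics.*
- Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
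- Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. *FOCS.*
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.
- Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Preprint.
- Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? arXiv:2212.10872.
- Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
- Sun, Y., Ioannidis, S. and Montanari, A. (2014). Learning mixtures of linear classifiers. *ICML*; arXiv:1311.2547.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.
- Taqqu, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete.*
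- Weyl, H. (1939). *The Classical Groups.* Princeton.

## Appendix A. Proof of Lemma 1 (Normality of Graph Statistics)

By invariance, take $\Theta$ to be the first $k$ coordinate vectors. Write each contraction as a sum over assignments of coordinates in $[d]$ to the edges. Let $\hat t^{\,0}_\Gamma$ be the part of $\hat t_\Gamma$ in which these coordinates are distinct and exceed $k$. It has mean zero.

*The remainder.* The difference $\hat t_\Gamma-\hat t^{\,0}_\Gamma$ is a U-statistic with mean $t_\Gamma(F)$. Let $h$ be its kernel. For a vertex set $S$, let $h_S$ be the conditional expectation of $h$ given the samples at $S$. Counting pairs of assignments by their overlap, as in Hoeffding's variance formula, gives
$$\mathrm{Var}(\hat t_\Gamma-\hat t^{\,0}_\Gamma)\le C\sum_{S\ne\emptyset}n^{-|S|}\,\mathbb Eh_S^2 .$$

If $S$ contains all vertices, there are $O(d^{e-1})$ coordinate assignments, so $\mathbb Eh_S^2=O(d^{e-1})$ by (H2).

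Otherwise, each vertex outside $S$ carries $T_j$ or $0$, so every edge touching it has a coordinate in $[k]$. Then (H2) gives $\mathbb Eh_S^2=O(d^{e(S)})$, where $e(S)$ counts the edges inside $S$. Connectedness gives $e-e(S)\ge v-|S|\ge1$.

Altogether the variance is $O\big((n/d)\,d^e/n^v\big)$, which is negligible.

*The main part.* The labels $Y_i$ are uniform signs, independent of the entries $X_{ij}$ with $j>k$. A term of $\hat t^{\,0}_\Gamma$ is a product of independent centered factors: $Y_i$ for each marked vertex, $X_{ij}$ and $X_{i'j}$ for each ordinary edge, and $X_{ij}^2-1$ for each loop. It uses $v$ rows and $e$ columns. After division by $\sqrt{d^e/n^v}$, each term has coefficient $(1+o(1))\,n^{-v/2}d^{-e/2}$.

Expand a joint moment of these normalized statistics. A product of terms has nonzero expectation only if every variable in it occurs in at least two terms. Then every row and column that is used is used by at least two terms. In view of the normalization, patterns in which some row or column is used by three or more terms contribute $o(1)$.

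In a remaining pattern with nonzero expectation, two terms sharing a row or column have identical factors in that row or column. By connectedness they are identical. So the terms split into pairs of identical terms, and different pairs use disjoint rows and columns.

Each pair contributes $c_\Gamma$, the number of assignments that produce a given term multiplied by $2^{\#\text{loops}}$. For a fully marked tree this is $|\mathrm{Aut}\,\Gamma|$. Non-isomorphic graphs have no terms in common. The joint moments therefore converge to those of independent $\mathcal N(0,c_\Gamma)$ variables. ∎

## Appendix B. Proof of Lemma 2 (Decay of High Hermite Degrees)

The argument is a variant of a moment bound of Taqqu (1977). The coefficient bound follows from $\|\tilde F\|_{L^2}\le1$ and the identities
$$\partial_\alpha h_\gamma=\sqrt{\gamma_\alpha}\,h_{\gamma-e_\alpha},\qquad a_\beta h_\gamma=\sqrt{\gamma_\beta+1}\,h_{\gamma+e_\beta}+\sqrt{\gamma_\beta}\,h_{\gamma-e_\beta}.$$
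Together with $|\partial_\alpha\tilde F|\le d^2$, it gives
$$\|A_{\ge K}\|_{L^q}\le Cd^2,\qquad \|S_\varrho A_{\ge K}\|_{L^2}\le C\varrho^K\quad(0\le\varrho\le1/2).$$

We may take $q$ even and $d$ large. Condition on all samples except the $i$-th, and draw $\Theta^1,\dots,\Theta^q$ independently from $\nu_i$. Put $a^j=(\Theta^j)^TX_i$. Since monomials have norm one,
$$\mathbb E_{X_i}\big\|\nu_i[A_{\ge K}(a_i)M]\big\|^q\le\nu_i^{\otimes q}\Big[\,\Big|\mathbb E_{X_i}\prod_{j=1}^qA_{\ge K}(a^j)\Big|\,\Big]. \tag{7}$$

Let $t=d^{-\epsilon/4}$. Whatever the data, $\nu_i$ has density at most $(2/\eta)^n$ with respect to Haar measure. So the probability that $\|(\Theta^j)^T\Theta^l\|_{\rm op}>t$ for some $j\ne l$ is at most
$$q^2k^2\,(2/\eta)^{2n}\,e^{-dt^2/2k^2}.$$
This is smaller than every power of $1/d$, because $dt^2=d^{1-\epsilon/2}$. By Hölder's inequality, this event contributes negligibly to (7).

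Off this event, the covariance of $(a^1,\dots,a^q)$ dominates $(1-qt)I$. So we may write
$$a^j=\sqrt{1-qt}\,\xi^j+\sqrt{qt}\,\zeta^j,$$
where the $\xi^j$ are i.i.d. standard Gaussian vectors, independent of $(\zeta^1,\dots,\zeta^q)$, and each $\zeta^j$ is standard Gaussian. Averaging over the $\xi^j$, and then using Hölder's inequality and (H3), we get
$$\Big|\mathbb E\prod_jA_{\ge K}(a^j)\Big|\le\|S_{\sqrt{qt}}\,A_{\ge K}\|_{L^q}^q\le\|S_{q\sqrt t}\,A_{\ge K}\|_{L^2}^q\le\big(C\,t^{K/2}\big)^q. \qquad ∎$$

## Appendix C. Proof of Theorem 2 (Weights and Angles)

Let $\kappa_j(s)=\mathbb E[(2f(s\zeta)-1)\,\mathrm{He}_j(\zeta)]$, which is analytic in $s>0$. With $\bar u_\ell=u_\ell/\|u_\ell\|$,
$$T_j=\sum_\ell p_\ell\,\kappa_j(\|u_\ell\|)\,\bar u_\ell^{\otimes j}.$$
So each $t_\tau$ is analytic on the open convex parameter set $\Omega$.

Let $V$ be the least integer for which the map $\omega\mapsto(t_\tau)_{|\tau|\le V}$ has injective differential at some point. There are at most $4^V$ such trees and $\dim\Omega\ge k$, so $V\ge\log_4k$. We next show that $V=O(\log k)$.

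*Step 1: small trees span the profiles.* The following vectors are analogues of Butcher's (1963) elementary differentials. List the rooted trees in which every vertex has an even number of children as $\tau_1,\tau_2,\dots$, in order of size. If the root of $\tau$ has subtrees $\tau^1,\dots,\tau^j$, put
$$w_\tau=T_{j+1}[w_{\tau^1},\dots,w_{\tau^j},\,\cdot\,].$$
We claim that $w_{\tau_1},\dots,w_{\tau_k}$ are linearly independent for some $\omega$.

In the noiseless case, $\kappa_j\ne0$ for all odd $j$, and
$$w_\tau=\sum_\ell p_\ell\,\phi_\tau(u_\ell)\,u_\ell,\qquad \phi_\tau(u)=\kappa_{j+1}\prod_{i=1}^j\langle u,w_{\tau^i}\rangle .$$
So we need $\det(\phi_{\tau_i}(u_\ell))_{i,\ell\le k}\ne0$. This holds for $k=1$.

Suppose it holds for $m$ classifiers. Add a unit vector $u$ outside their span, with weight zero. The numbers $\langle u,w_{\tau_i}\rangle$, $i\le m$, range over an open set. The new entries $\phi_{\tau_1}(u),\dots,\phi_{\tau_{m+1}}(u)$ are nonzero multiples of distinct monomials in these numbers. The cofactor of the last entry is the old determinant, so the new determinant is nonzero for some $u$. It remains nonzero when $u$ receives a small positive weight. This proves the claim in the noiseless case.

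For smooth $f$, take the same directions with large norms, since $\kappa_j(s)$ tends to its noiseless value as $s\to\infty$. In both cases we obtain a nonempty open set $\Omega_1$ on which the $k$ vectors are independent and every $\kappa_3(\|u_\ell\|)$ is nonzero.

Attaching a listed tree to a new root, together with one or three leaves, gives two more listed trees. So the count at least doubles when the size grows by four, and $v:=|\tau_k|=O(\log k)$.

*Step 2: small trees identify the parameters.* The numbers $\langle w_{\tau_i},w_{\tau_j}\rangle$ and $T_3[w_{\tau_i},w_{\tau_j},w_{\tau_l}]$, for $i,j,l\le k$, are invariants of trees with at most $3v+1$ vertices. On $\Omega_1$ they determine $T_1=w_{\tau_1}$ and $T_3$ up to a common rotation.

A sum of cubes of linearly independent vectors has a unique such decomposition (Harshman, 1970). Up to order and signs, we thus recover the $\bar u_\ell$ and the numbers $p_\ell\kappa_1(\|u_\ell\|)$ and $p_\ell\kappa_3(\|u_\ell\|)$.

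In the noiseless case this leaves finitely many possibilities for $\omega$. For smooth $f$, the analytic function $\kappa_3/\kappa_1$ tends to $0$ as $s\to0$ and to $-1$ as $s\to\infty$. It is therefore nonconstant, and only countably many possibilities remain. By the constant rank theorem, a smooth map with countable fibers has injective differential somewhere. Hence $V\le3v+1$.

*Step 3: the rate.* By analyticity, at almost every $\omega_0$ the maps $(t_\tau)_{|\tau|\le V}$ and $(t_\tau)_{|\tau|<V}$ both have their maximal rank. The first is then bi-Lipschitz on a small closed ball $\Omega_0$ around $\omega_0$.

Fit $(t_\tau(\omega))_{|\tau|\le V}$ to $(\hat t_\tau)_{|\tau|\le V}$ by least squares over $\Omega_0$. By the variance statement in Lemma 1, the risk is $O(\min\{1,d^{V-1}/n^V\})$.

The second map has locally constant rank less than $\dim\Omega$, so it is constant along a smooth curve through $\omega_0$. Take two points of this curve in $\Omega_0$ at a distance of order $\min\{1,(d^{V-1}/n^V)^{1/2}\}$. Their vectors $\vartheta$ agree on trees with fewer than $V$ vertices and differ by $O(1)$ on the others. By (2), the total variation distance between the two laws stays bounded away from one. Le Cam's two-point inequality gives the matching lower bound. ∎
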